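# A Uniform Strong Law for the Spatial Quantiles of Sample Kernel-Weighted Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standardize the error of a sample kernel-weighted moment of $Z=g(X,Y)$, and maximize its absolute value over bandwidths $h\in[a,b]$. We study the level that this maximum exceeds on a fraction $t$ of the locations $x$. Assume a regular compactly supported kernel, a bounded design density and a bounded conditional second moment. With probability 1, the level is at most $\Lambda=\{2\log[e\log(eb/a)/(t\vee a)]\}^{1/2}$ to first order, plus an explicit term governed by the moments of $Z$. The bound holds simultaneously in $a$, $b$ and $t$, provided that $b$ is below a negative power of $\log n$ and $na$ is above a multiple of $\Lambda^2$. The term $\Lambda$ is attained when the standardization is asymptotically exact and $b/a$ and $t$ stay away from 1. The case $t=0$ contains the uniform strong law of Schulman and Ruppert (1998). The other values of $t$ give exponential integrability with no logarithmic loss, exact $L^p$ rates, and the sharp moment exponents that these rates require.

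## 1 Introduction

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, and put $Z=g(X,Y)$. Schulman and Ruppert (1998, Proposition 1) show that $(nh)^{-1}\sum_{i\le n}L(\frac{X_i-x}{h})Z_i$ lies almost surely within $O((nh)^{-1/2}(\log n)^{1/2})$ of its mean. Their bound is uniform in $x$ and in $h$ between multiples of $n^{-\gamma}$ and $n^{-\gamma'}$, where $0<\gamma'\le\gamma<1$. They assume that $L(u)=[K^{(q)}(u)]^ru^s$ has bounded variation and compact support, that the density of $X$ and $E(Z^2|X)$ are bounded, and that $Z$ has tail exponent larger than $2/(1-\gamma)$.

Later work sharpened this bound on the supremum. Under a bounded conditional moment of order $\alpha>2$, Einmahl and Mason (2005) obtain the rate on compact sets for bandwidths down to $c(\log n/n)^{1-2/\alpha}$. Under somewhat stronger conditions, Varron and Van Keilegom (2011) find the exact constant uniformly in $h$, extending Einmahl and Mason (2000). At one fixed $x$, Dony and Einmahl (2009) replace the logarithm by an iterated logarithm.

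A supremum over $x$ describes only the worst location. We prove a strong law (Proposition 1) for the whole distribution of the error over locations in $\mathbb R^d$. Let $M_n(x)$ be the largest standardized error at $x$ over $h\in[a,b]$. This is the worst error that a local, data-dependent bandwidth in $[a,b]$ can produce. Let $M_n^*(t)$ be the level that $M_n$ exceeds on a fraction $t$ of the locations, with $M_n^*(0)=\sup_xM_n(x)$. Under (A1)–(A3) of Section 3, if $E|Z|^\alpha<\infty$ for some $\alpha\ge2$, then almost surely for large $n$,

$$(1-\epsilon)\Lambda-C_*\ \le\ M_n^*(t)\ \le\ (1+\epsilon)\Lambda+C_*+\epsilon R,$$

where $C_*$ is a constant depending on $\epsilon$ and

$$\Lambda=\Big(2\log\frac{e\log(eb/a)}{t\vee a}\Big)^{1/2},\qquad R=\Lambda\Big(\frac{\Lambda^2}{na}\Big)^{1/2-1/\alpha}(t\vee a)^{-1/\alpha}.\tag{1.1}$$

The upper bound holds simultaneously for all $a,b,t$ with $b\le(\log n)^{-C_*}$ and $na\ge C_*\Lambda^2$. The lower bound also needs asymptotically exact standardization, $b\ge(1+\epsilon)a$ and $t\le1-\epsilon$. The choice $\alpha=2$ is always available, so no tail condition is needed beyond the conditional second moment. There are three main consequences.

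1. Let $\alpha>2$, and let $h$ range from $c(\log n/n)^{1-2/\alpha}$ up to a bound $b_n$ with $\log(1/b_n)/\log\log n\to\infty$. Then $R$ can be dropped. Besides the law for the supremum, this shows that the standardized error is sub-Gaussian as a function of $x$, uniformly in $h$ and with no logarithmic factor.

2. For $h\in[n^{-\gamma},n^{-\gamma'}]$ and any $\alpha>2$, the rate of Schulman and Ruppert holds outside a fraction $n^{-\zeta}$ of the locations whenever $\zeta<(1-\gamma)(\alpha/2-1)$. Their tail condition says exactly that this fraction can be made smaller than one window. When $\alpha<2/(1-\gamma)$, the bound on $\zeta$ cannot be raised.

3. On the same range with $\gamma'<\gamma$, and under exact standardization, the $L^p$ norm of $M_n$ is asymptotic to $(2\log\log n)^{1/2}$ for fixed $p<\infty$. No further moment is needed for $p<2$. For $p\ge2$ a moment of order above $2/[1-\gamma(1-2/p)]$ suffices, and for $p>2$ this exponent cannot be lowered.

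The closest work on the error as a function of location is the following. Varron (2011) treats the location as a uniform random variable and proves almost sure limit laws for empirical increments along one bandwidth sequence. Deheuvels and Mason (1995), following Orey and Taylor (1974), compute the Hausdorff dimension of the points with exceptionally large increments. The idea of counting the windows with a large deviation comes from that literature. For fixed $p$, Goldenshluger and Lepski (2011) bound $L^p$ norms of kernel-type empirical processes uniformly over constant bandwidths, and Lepski (2016) allows location-dependent bandwidths in Gaussian white noise. We know of no earlier law that covers all spatial quantiles and bandwidth intervals at once. Unlike Einmahl and Mason (2005), we consider a single function $g$ and omit bandwidths above $(\log n)^{-C_*}$.

Section 2 collects the general inequalities that we need. Section 3 proves the Proposition, and Section 4 derives the consequences above and their sharpness.

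## 2 Exponential bounds and spatial averages

Let $\xi=(X,Z)$ take values in $\mathbb R^d\times\mathbb R$, where $X$ has a bounded density $f$. Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$, with empirical expectation $E_n$. Fractions of locations are measured by a fixed probability $\nu$ on $\mathbb R^d$ with a bounded density, such as the law of $X$ or the uniform law on a cube. As in Einmahl and Mason (2005), $h$ is proportional to the volume of the window

$$I(x,h)=x+h^{1/d}[-1,1]^d.$$

**Definition 1.** The *spatial quantiles* of a $\nu$-measurable function $M\ge0$ on $\mathbb R^d$ are $M^*(t)=\inf\{\lambda\ge0:\nu(M>\lambda)\le t\}$ for $0<t<1$, and $M^*(0)=\sup_{x\in\mathbb R^d}M(x)$.

The function $M^*$ is non-increasing. Its distribution under Lebesgue measure on $(0,1)$ is that of $M$ under $\nu$, so bounds on $M^*$ give bounds on every $L^p(\nu)$ norm of $M$.

We quote three results. The first concerns *pointwise measurable* classes, in which every member is a pointwise limit of a sequence from one countable subclass.

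**Theorem 1.** *Let $\mathcal F$ be a pointwise measurable class with envelope $F$, such that $|\psi|\le U$ and $E\psi^2\le\sigma^2$ for all $\psi\in\mathcal F$. Put $V_m=\sup_{\psi\in\mathcal F}|\sum_{i\le m}(\psi(\xi_i)-E\psi)|$.*

*(a) (van der Vaart and Wellner (1996), Theorem 2.14.1.) Suppose that for every finitely supported probability $Q$ and every $0<u<1$, at most $Au^{-W}$ balls of radius $u\|F\|_{L^2(Q)}$ in $L^2(Q)$ cover $\mathcal F$. Then $EV_m\le C(A,W)(mEF^2)^{1/2}$.*

*(b) (Bousquet (2002); for the maximal form see Giné and Nickl (2016), Theorem 3.3.9.) For $y>0$,*
$$P\Big\{\max_{k\le m}V_k> EV_m+\big[2y(m\sigma^2+4U\,EV_m)\big]^{1/2}+\tfrac23Uy\Big\}\le e^{-y}.$$

**Theorem 2 (Kolmogorov; Stout (1974), Theorem 5.2.2).** *For each $\delta>0$ there is a constant $k_\delta$ with the following property. If $S$ is a sum of independent centered variables bounded by $U$, and $\operatorname{Var}S=\sigma^2>0$, then*
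$$P(S\ge y\sigma)\ge e^{-(1+\delta)y^2/2}\qquad\text{whenever }k_\delta\le y\le\sigma/(k_\delta U).$$

**Theorem 3 (Hardy–Littlewood; Rudin (1987), Theorem 7.4).** *For a finite Borel measure $\mu$ on $\mathbb R^d$ and $y>0$, the set $\{x:\sup_{h>0}h^{-1}\mu(I(x,h))>y\}$ has Lebesgue measure at most $C_d\,\mu(\mathbb R^d)/y$.*

Disjoint windows become independent under the usual device of Poisson sampling. Let $N(\cdot)$ be a unit-rate Poisson process, independent of the sample, with arrival times $s_1<s_2<\cdots$. The points $(s_i,\xi_i)$ form a Poisson process, so their restrictions to disjoint sets are independent. The compensated sum

$$S_s(\psi)=\sum_{i\le N(s)}\psi(\xi_i)-sE\psi$$

has mean zero and variance $sE\psi^2$. We use three facts about this construction.

First, $Ee^{\theta(N(\tau)-\tau)}\le e^{\tau\theta^2}$ for $|\theta|\le1$, so Doob's inequality gives

$$P\Big\{\sup_{s\le\tau}|N(s)-s|>2\lambda\tau^{1/2}\Big\}\le2e^{-\lambda^2},\qquad0<\lambda\le\tau^{1/2}.\tag{2.1}$$

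Second, $S_n(\psi)=n(E_n-E)\psi$ on the event $\{N(n)=n\}$, which is independent of the sample and has probability at least $1/(e\sqrt n)$. A probability bound for the process $S_n(\cdot)$ therefore transfers to $n(E_n-E)$ at the cost of a factor $e\sqrt n$.

Third, Theorem 2 holds for $S=S_n(\psi)$ with $|\psi|\le U$, after $k_\delta$ is multiplied by 3. To see this, take independent Bernoulli variables $\beta_i$ with mean $n/m$. As $m\to\infty$, the centered sums of $\beta_i\psi(\xi_i)$, $i\le m$, converge to $S_n(\psi)$ in law, and their variances converge. The bound passes to the limit because $[y,\infty)$ is closed.

Since locations range over all of $\mathbb R^d$, we merge cubes of small mass into finitely many cells.

**Lemma 1.** *For each $0<h\le1$ there is a partition of $\mathbb R^d$ into Borel sets, called cells at scale $h$, which are arranged in $8^d$ families and have the following properties. Here $D^+$ is the open $3h^{1/d}$-neighborhood of $D$ in the maximum norm, and $C$ does not depend on $h$.*

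*(i) Each family has at most $C/h$ cells.*

*(ii) Each cell $D$ satisfies $\nu(D)+P(X\in D^+)\le Ch$.*

*(iii) Within a family, the sets $D^+$ are disjoint.*

*Proof.* Sort the cubes $h^{1/d}(k+[0,1)^d)$, $k\in\mathbb Z^d$, into families according to $k$ modulo 8. Their neighborhoods have side $7h^{1/d}$ and are disjoint within a family. Give a cube $D$ the weight $\nu(D)+P(X\in D^+)$. Each weight is at most $C_0h$ for some constant $C_0$, and the total weight of a family is at most 2.

Enumerate the cubes of a family and join them in order, starting a new cell whenever the current one has weight at least $h$. Every cell then has weight at most $(C_0+1)h$. All cells but the last have weight at least $h$, so there are at most $2/h+1$ of them. ∎

The same partition shows that a spatial average of local events is rarely much below its mean. The use of Hölder's inequality across families follows Janson (2004).

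**Lemma 2.** *Let $0<h\le1$. Let $J(x)$, $x\in\mathbb R^d$, be jointly measurable indicator variables such that $J(x)$ is determined by the points $\xi_i$, $i\le N(n)$, with $X_i\in I(x,h)$. Put $V=\int J\,d\nu$. Then for $0<\delta<1$,*
$$P\{V\le(1-\delta)EV\}\le\exp(-c\,\delta^2EV/h),$$
*where $c>0$ depends only on $d$, $f$ and $\nu$.*

*Proof.* For a cell $D$ at scale $h$, put $V_D=\int_DJ\,d\nu\le Ch$. These variables are independent within each of the $\chi=8^d$ families. Hölder's inequality and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give, for $\theta>0$,
$$Ee^{-\theta V}\le\prod_D\big(Ee^{-\chi\theta V_D}\big)^{1/\chi}\le\exp\big(-\theta EV+\tfrac12\chi\theta^2Ch\,EV\big).$$
Apply Markov's inequality with $\theta=\delta/(\chi Ch)$. ∎

The plan is now as follows. For the upper bound we truncate $Z$ at a height that depends on both the bandwidth and the deviation level. Theorem 1 and independence limit the number of cells in which the truncated sum is large, or in which many observations are truncated. Theorem 3 controls the contribution of the large observations in the remaining cells. For the lower bound, Theorem 2 gives a chance of a large deviation at each of many bandwidths, and Lemma 2 converts that chance into a fraction of locations.

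## 3 Spatial quantiles of kernel-weighted moments

Write $L_{x,h}=L((\cdot-x)/h^{1/d})$, $Z=g(X,Y)$ and $\eta(x)=E(Z^2|X=x)$. The following assumptions are in force for the rest of the paper.

**(A1)** $L$ is a bounded Borel function that vanishes off $[-1,1]^d$, with $\int L^2=1$. For some $A,W$, every probability $Q$ and every $0<u<1$, at most $Au^{-W}$ balls of radius $u$ in $L^1(Q)$ cover $\{L_{x,h}:x\in\mathbb R^d,h>0\}$. There is a countable set of parameters such that each $(x,h)$ is the limit of a sequence $(x_k,h_k)$ from that set with $L_{x_k,h_k}\to L_{x,h}$ pointwise.

**(A2)** The observations are i.i.d., and the density $f$ of $X$ and the function $\eta$ are bounded.

**(A3)** The probability $\nu$ has a bounded density. The standardizing function $w$ is uniformly continuous on $\mathbb R^d$, with $\inf w>0$ and $w\ge\eta f$ almost everywhere.

When $d=1$, the covering condition holds for every $L$ of bounded variation (Schulman and Ruppert, 1998, Lemma 4). The approximation condition holds if $L$ is right-continuous: take rational $x_k\in(x-2/k,x-1/k)$ and rational $h_k$ with $|h_k-h|<k^{-2}$. By symmetry it also holds if $L$ is left-continuous. Any compactly supported function of bounded variation is a sum of two compactly supported functions of these two kinds, as one sees by separating the right jumps and multiplying both parts by a Lipschitz cutoff. After dilation and scaling, our upper bounds therefore apply, up to a constant factor, to all the weights $[K^{(q)}(u)]^ru^s$ and $|K^{(q)}(u)|^r|u|^s$ of Schulman and Ruppert.

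A large constant $w$ always satisfies (A3). We call the standardization *exact* if $w=\eta f$ $\nu$-almost everywhere. This can be arranged whenever $\nu$ is carried by a compact set near which $\eta f$ is continuous and positive: interpolate between $\eta f$ and $\sup\eta f$ with a continuous cutoff.

Define $\phi_{x,h}(X,Z)=(hw(x))^{-1/2}L_{x,h}(X)Z$ and

$$T_n(x,h)=n^{1/2}(E_n-E)\phi_{x,h}=\Big(\frac{nh}{w(x)}\Big)^{1/2}(E_n-E)\,h^{-1}L_{x,h}(X)\,g(X,Y),$$

$$M_n(x)=M_n(x;a,b)=\sup_{a\le h\le b}|T_n(x,h)|.$$

The sets $\{M_n>\lambda\}$ are projections of Borel sets, and so are measurable for the completion of $\nu$.

Fix $0<\delta\le1/10$. Constants $C,c,C_1,C_2,\dots$ depend only on the objects in (A1)–(A3), while $C_\delta$ and $c_\delta$ may also depend on $\delta$. A change of variables gives $E\phi_{x,h}^2\le\sup_{u\in I(x,h)}w(u)/w(x)$. Together with the Cauchy–Schwarz inequality, this shows that for all small $h$ and all $x$,

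$$E\phi_{x,h}^2\le1+\delta,\qquad E|\phi_{x,h}|\le Ch^{1/2}.\tag{3.1}$$

We begin the upper bound with a single cell. Given a time $\tau$, a scale $h$ and a level $\lambda\ge1$, put

$$\Delta=\delta(\tau h)^{1/2}/\lambda.$$

For a cell $D$ at scale $h$, with distances taken in the maximum norm, let

$$\mathcal F_D=\big\{\phi_{x,h'}1\{|Z|\le\Delta\}:\operatorname{dist}(x,D)<h^{1/d},\ h/4<h'<2h\big\}.$$

These functions vanish unless $X\in D^+$. Call $D$ *bad* for $(\tau,h,\lambda)$ if at least one of the following holds:

$$\sup_{s\le\tau}\ \sup_{\psi\in\mathcal F_D}|S_s(\psi)|>\tau^{1/2}\big[(1+C_1\delta)\lambda+C_1\big],\tag{3.2}$$

$$\#\{i\le N(\tau):X_i\in D^+,\ |Z_i|>\Delta\}>C_1\lambda^2/\delta^2.\tag{3.3}$$

**Lemma 3.** *The constant $C_1$ can be chosen so that, for all $h\le c_\delta$ and $1\le\lambda\le(\tau h)^{1/2}$, each cell is bad with probability at most $4e^{-\lambda^2/2}$.*

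*Proof.* The parameter set of $\mathcal F_D$ is open, so the class is pointwise measurable by (A1) and the continuity of $w$. Put
$$F_0=2(h\inf w)^{-1/2}|Z|\,1\{|Z|\le\Delta,\ X\in D^+\}.$$
Each member of $\mathcal F_D$ has the form $u\,L_{x,h'}(X)\operatorname{sign}(Z)F_0$ with $0<u\le1$, so $F=\|L\|_\infty F_0$ is an envelope. Given $Q$ with $QF_0^2>0$, let $Q'$ be the $X$-marginal of $F_0^2\,dQ/QF_0^2$. For two members of the class, with kernels $L_1,L_2$ and factors $u_1,u_2$,
$$Q(\psi_1-\psi_2)^2\le2\|L\|_\infty\,(QF_0^2)\,Q'|u_1L_1-u_2L_2|.$$
Hence (A1) gives the covering condition of Theorem 1(a), with constants depending only on $L$. Also $EF^2\le C$, by Lemma 1(ii) and the boundedness of $\eta$.

Let $m=\lfloor(1+\delta)\tau\rfloor$. Theorem 1(a) gives $EV_m\le C\tau^{1/2}$. Apply Theorem 1(b) with $\sigma^2=1+\delta$, $U=C\delta\tau^{1/2}/\lambda$ and $y=\lambda^2/2$. Outside an event of probability $e^{-\lambda^2/2}$,
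$$\max_{k\le m}V_k\le\tau^{1/2}\big[(1+C\delta)\lambda+C\big].$$
Outside the event in (2.1), and for small $h$, we have $N(\tau)\le\tau+2\tau h^{1/2}\le(1+\delta)\tau$. There, by (3.1), we also have $|N(s)-s|\,|E\psi|\le\delta\lambda\tau^{1/2}$ for all $s\le\tau$ and $\psi\in\mathcal F_D$. Since
$$|S_s(\psi)|\le V_{N(s)}+|N(s)-s|\,|E\psi|,$$
the event (3.2) has probability at most $3e^{-\lambda^2/2}$ when $C_1$ is large.

The count in (3.3) is a Poisson variable. By Chebyshev's inequality conditionally on $X$, its mean satisfies
$$\tau P(X\in D^+,|Z|>\Delta)\le C\tau h/\Delta^2=C\lambda^2/\delta^2.\tag{3.4}$$
A Poisson variable with mean $\mu$ exceeds $y$ with probability at most $e^{(e-1)\mu-y}$. Thus (3.3) has probability at most $e^{-\lambda^2/2}$ when $C_1$ is large. ∎

Next we count the bad cells, at all scales and levels together. Let $\tau_k=(1+\delta)^k$, and let $B(\tau,h,\lambda)$ be the union of the cells that are bad for $(\tau,h,\lambda)$.

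**Lemma 4.** *With probability 1, the following holds for all large $k$, all $h=2^{-j}\le(\log\tau_k)^{-8/\delta}$ and all integers $1\le\lambda\le(\tau_kh)^{1/2}$:*
$$\nu\big(B(\tau_k,h,\lambda)\big)\le C_2e^{-(1-\delta)\lambda^2/2},$$
*and $B(\tau_k,h,\lambda)$ is empty if the right side is at most $h$.*

*Proof.* Whether $D$ is bad depends only on the points $(s_i,\xi_i)$ with $X_i\in D^+$. The cells of one family are therefore bad independently. By Lemmas 1 and 3, the expected number $\mu$ of bad cells in a family is at most $4Ch^{-1}e^{-\lambda^2/2}$, where we may take $C\ge1$. Put
$$\kappa=4eC\,h^{-1}e^{-(1-\delta)\lambda^2/2},\qquad l=\lceil\kappa\rceil.$$
The probability that the family has at least $\kappa$ bad cells is at most
$$\mu^l/l!\le(e\mu/\kappa)^l\le e^{-\delta\lambda^2l/2}.$$
If $\lambda^2<\log(1/h)$, then $l\ge h^{-1/2}\ge\log(1/h)$. So in every case $\lambda^2l\ge\lambda^2\vee\log(1/h)$, and the probability is at most $h^{\delta/4}e^{-\delta\lambda^2/4}$.

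Summing over families, levels and scales gives at most $C_\delta(\log\tau_k)^{-2}$, which is summable in $k$. By the Borel–Cantelli lemma, for large $k$ every family has fewer than $\kappa$ bad cells. In particular it has none when $\kappa\le1$. Since each cell has $\nu$-measure at most $Ch$, both assertions follow for a large enough $C_2$. ∎

For the lower bound we use a geometric progression of bandwidths. Their windows differ by disjoint shells, and these supply independent trials.

**Lemma 5.** *Suppose that the standardization is exact. There are constants $\Gamma\ge e$ and $\lambda_0\ge1$, depending on $\delta$, such that with probability 1 the following holds for all large $n$. Let $a_0$ be an integer power of $1+\delta$, let $J$ and $\lambda$ be positive integers, and put*
$$b_0=a_0\Gamma^{J-1},\qquad\pi=1-\exp\big(-Je^{-(1+5\delta)\lambda^2/2}\big).$$
*If $\lambda_0\le\lambda\le(na_0)^{1/2}/\lambda_0$, $b_0\le(\log n)^{-2/\delta}$ and $\pi\ge b_0^{1-\delta}$, then*
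$$\nu\{x:M_n(x;a_0,b_0)>\lambda\}>(1-3\delta)\pi.$$

*Proof.* For a positive integer $z$, put $v_z(x)=f(x)E(Z^21\{|Z|\le z\}|X=x)$. At each Lebesgue point $x$ of $v_z$,
$$E\phi_{x,h}^21\{|Z|\le z\}=\frac1{w(x)}\int L(u)^2v_z(x+h^{1/d}u)\,du\ \longrightarrow\ \frac{v_z(x)}{w(x)}\qquad(h\to0).$$
Moreover $v_z\uparrow\eta f$ almost everywhere. The closed sets
$$\mathcal G_z=\{x:E\phi_{x,h}^21\{|Z|\le z\}\ge1-\delta\text{ for all }h\le1/z\}$$
therefore increase to a set of full $\nu$-measure. Fix $z$ with $\nu(\mathcal G_z)\ge1-\delta$. Since $E\phi_{x,h}^21\{X\in I(x,h/\Gamma)\}\le C/\Gamma$, we can also fix $\Gamma\ge e$ so that this expectation is at most $\delta$.

Take $n$ large, a triple $(a_0,J,\lambda)$ as in the statement, and $x\in\mathcal G_z$. For $0\le j<J$ let $h_j=a_0\Gamma^j$ and
$$H_j=\{|Z|\le z,\ X\in I(x,h_j)\setminus I(x,h_j/\Gamma)\}.$$
Write $n^{-1/2}S_n(\phi_{x,h_j})=W_j+W_j'$, where $W_j=n^{-1/2}S_n(\phi_{x,h_j}1_{H_j})$. The sets $H_j$ are disjoint, so the $W_j$ are independent. The remainder $W_j'$ uses only points outside $\bigcup_{i\ge j}H_i$, so it is independent of $(W_i)_{i\ge j}$. By (3.1) and Chebyshev's inequality, $P(W_j'>-y_0)\ge1-\delta$ for $y_0=(2/\delta)^{1/2}$.

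The variance of $W_j$ lies in $[1-2\delta,1+\delta]$, and its summands are bounded by $Cz(na_0)^{-1/2}$. If $\lambda_0$ is large, the Poisson form of Theorem 2 gives
$$P(W_j\ge\lambda+y_0)\ge\exp\Big(-\frac{(1+\delta)(\lambda+y_0)^2}{2(1-2\delta)}\Big)\ge e^{-(1+5\delta)\lambda^2/2}.$$
So with probability at least $\pi$, some $j$ has $W_j\ge\lambda+y_0$. Decompose this event according to the largest such $j$. The event that $j$ is the largest is independent of $W_j'$, and hence
$$P\Big\{\max_{j<J}n^{-1/2}S_n(\phi_{x,h_j})>\lambda\Big\}\ge(1-\delta)\pi.$$

Let $V$ be the $\nu$-measure of the set of $x$ at which this maximum exceeds $\lambda$. Then $EV\ge(1-\delta)^2\pi$, and Lemma 2 at scale $b_0$ gives
$$P\{V\le(1-3\delta)\pi\}\le\exp(-c_\delta\pi/b_0)\le\exp\big(-c_\delta(\log n)^2\big).$$
Passing to the sample of size $n$ costs a factor $e\sqrt n$. Admissible triples have $1/n\le a_0\le b_0\le1$ and $\lambda\le\sqrt n$, so there are $O(n)$ of them. The Borel–Cantelli lemma completes the proof. ∎

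We can now prove the main result. Recall $\Lambda$ and $R$ from (1.1), and write $\ell=\log(eb/a)$. Then $\ell\ge1$ and $\Lambda^2=2\log[e\ell/(t\vee a)]\ge2$.

**Proposition 1.** *Assume (A1)–(A3), and let $E|Z|^\alpha<\infty$ for some $2\le\alpha<\infty$. For every $0<\epsilon<1$ there is a nonrandom constant $C_*$ such that, with probability 1, the following statements hold for all large $n$, simultaneously for all $a,b,t$ with*
$$0<a\le b\le(\log n)^{-C_*},\qquad0\le t<1,\qquad na\ge C_*\Lambda^2.\tag{3.5}$$

*(i) We have*
$$M_n^*(t)\le(1+\epsilon)\Lambda+C_*+\epsilon R.$$
*If $Z$ is bounded, the term $\epsilon R$ may be omitted.*

*(ii) If the standardization is exact, $b\ge(1+\epsilon)a$ and $t\le1-\epsilon$, then*
$$M_n^*(t)\ge(1-\epsilon)\Lambda-C_*.$$

*Proof.* Enlarging $C_*$ weakens both statements, so we may treat them separately. Parts (a)–(c) prove (i), and part (d) proves (ii). No threshold on $n$ below depends on $(a,b,t)$.

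**(a) The exceptional cells.** Let $\delta$ and $\rho$ be small positive numbers, to be chosen at the end of part (c). Choose $z$ with $E|Z|^\alpha1\{|Z|>z\}\le\rho$. Given $n$, let $\tau=\tau_k$ satisfy $(1+\delta)n\le\tau<(1+\delta)^2n$. By the law of the iterated logarithm and the strong law, almost surely for large $n$,
$$s_n\le\tau,\qquad|s_n-n|\le2(n\log\log n)^{1/2},\qquad(E_n+E)|Z|^\alpha1\{|Z|>z\}\le3\rho.\tag{3.6}$$

Put $\lambda=\lceil(1+\delta)\Lambda+C_3\rceil$. Since $(1-\delta)(1+\delta)^2\ge1$, we can choose $C_3$ so that
$$C_2e^{-(1-\delta)\lambda^2/2}\le\frac{t\vee a}{4\ell}.\tag{3.7}$$
Note that $\lambda\le C\Lambda$. There are at most $2\ell$ scales $h=2^{-j}$ in $[a,2b)$, and every $h'\in[a,b]$ lies in $(h/2,h]$ for one of them. If $C_*$ is large in terms of $\delta$ and $z$, then (3.5) implies that, for large $n$, each of these scales satisfies
$$h\le(\log\tau)^{-8/\delta},\qquad\lambda^2\le\tau h,\qquad\Delta=\delta(\tau h)^{1/2}/\lambda\ge z.$$
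Let $B$ be the union of the sets $B(\tau,h,\lambda)$ over these scales. By Lemma 4 and (3.7), $\nu(B)\le t/2$ if $t>a$, and $B$ is empty if $t\le a$.

**(b) The truncated observations.** Take $x\notin B$ and $h'\in[a,b]$. Let $h$ be the scale with $h'\in(h/2,h]$, and let $D$ be the cell at scale $h$ that contains $x$. Then $D$ is not bad, and $\psi=\phi_{x,h'}1\{|Z|\le\Delta\}$ belongs to $\mathcal F_D$. We have
$$n(E_n-E)\psi=S_{s_n}(\psi)+(s_n-n)E\psi.$$
The failure of (3.2), together with (3.1) and (3.6), gives
$$n^{1/2}|(E_n-E)\psi|\le(1+\delta)\big[(1+C_1\delta)\lambda+C_1\big]+C(h\log\log n)^{1/2}\le(1+C\delta)\Lambda+C.\tag{3.8}$$

**(c) The large observations.** Define a random measure on $\mathbb R^d$ by
$$\mu_n(\cdot)=n(E_n+E)|Z|^\alpha1\{|Z|>z,\ X\in\cdot\,\}.$$
Its total mass is at most $3n\rho$. We claim that
$$\mu_n(I(x,h'))\le\frac{C\rho\,nh'}{t\vee a}\qquad\text{for all }h'\ge a\text{ and }x\notin B',\tag{3.9}$$
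where $B'$ is empty if $t\le a$, and $\nu(B')\le t/2$ if $t>a$. In the first case the bound on the total mass suffices, since $h'\ge a$. In the second case apply Theorem 3 with $y=C\rho n/t$, and use the bounded density of $\nu$.

Now let $x\notin B\cup B'$, with $h'$, $h$ and $D$ as in part (b). Since $I(x,h')\subset D^+$ and $n\le\tau\wedge N(\tau)$, the failure of (3.3) and the bound (3.4) give
$$n(E_n+E)1\{X\in I(x,h'),\ |Z|>\Delta\}\le C\Lambda^2/\delta^2.$$
Apply Hölder's inequality to the measure $n(E_n+E)$, and then use $\Delta\ge z$ and (3.9):
$$\begin{aligned}
n^{1/2}\big|(E_n-E)\phi_{x,h'}1\{|Z|>\Delta\}\big|
&\le C(nh')^{-1/2}\big(\Lambda^2/\delta^2\big)^{1-1/\alpha}\mu_n(I(x,h'))^{1/\alpha}\\
&\le C\delta^{-2}\rho^{1/\alpha}\Lambda^{2-2/\alpha}(nh')^{1/\alpha-1/2}(t\vee a)^{-1/\alpha}\\
&\le C\delta^{-2}\rho^{1/\alpha}R.
\end{aligned}\tag{3.10}$$
The last step uses $h'\ge a$ and $\alpha\ge2$.

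Choose $\delta$ so that $C\delta\le\epsilon$ in (3.8). Then choose $\rho$ so that $C\delta^{-2}\rho^{1/\alpha}\le\epsilon$ in (3.10), then $z$, and finally $C_*$. Adding the two bounds shows that $M_n(x)\le(1+\epsilon)\Lambda+C_*+\epsilon R$ for all $x\notin B\cup B'$. This exceptional set has $\nu$-measure at most $t$, and it is empty when $t=0$. This proves (i). If $Z$ is bounded, take $z$ above its bound; the left side of (3.10) then vanishes.

**(d) The lower bound.** Apply Lemma 5 with $\delta=\epsilon/10$. Choose $u\ge1$ so that
$$(1-3\delta)(1-e^{-uy})\ge y\tag{3.11}$$
at $y=1-\epsilon$. By concavity, (3.11) then holds for all $0\le y\le1-\epsilon$. Let $a_0$ be the least integer power of $1+\delta$ that is at least $a$, so that $a\le a_0\le(1+\delta)a\le b$. We choose $J$ and an auxiliary fraction $t_0$ in one of two ways.

If $t\ge b^{1-\delta}$, let $t_0=t$ and take the largest $J$ with $b_0=a_0\Gamma^{J-1}\le b$. Then $t\ge a$ and $c_\delta\ell\le J\le\ell$.

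If $t<b^{1-\delta}$, let $J=1$ and $t_0=(t\vee a_0)^{1-\delta}$. By (3.5) we have $a\ge1/n$, so $\log(e\ell)\le2\log\log n$ for large $n$. Also $\log[1/(t\vee a)]\ge(1-\delta)C_*\log\log n$. For large $C_*$ it follows that $\Lambda^2\le2(1+\delta)\log[1/(t\vee a)]$.

In both cases, for large $n$,
$$t\vee b_0^{1-\delta}\le t_0\le1-\epsilon,\qquad(1-2\delta)\Lambda^2-C_\delta\le2\log(J/t_0)\le\Lambda^2.$$
Let $\lambda$ be the integer part of $\big[2\log_+(J/(ut_0))/(1+5\delta)\big]^{1/2}$. Then
$$(1-7\delta)\Lambda-C_\delta\le\lambda\le\Lambda.$$

If $\lambda<\lambda_0$, the right side of (ii) is negative for large $C_*$, and there is nothing to prove. Otherwise $\pi\ge1-e^{-ut_0}$, so (3.11) gives $(1-3\delta)\pi\ge t_0\ge b_0^{1-\delta}$. The other conditions of Lemma 5 follow from (3.5) once $C_*\ge\lambda_0^2\vee(2/\delta)$. Since $[a_0,b_0]\subset[a,b]$, that lemma yields $\nu(M_n>\lambda)>t_0\ge t$. Hence $M_n^*(t)\ge\lambda$, which proves (ii). ∎

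## 4 Consequences and sharpness

We first consider bandwidths down to the lower limit of Einmahl and Mason (2005). Only an unconditional moment of order $\alpha$ is needed.

**Corollary 1.** *Let $E|Z|^\alpha<\infty$ for some $\alpha>2$. Let $a_n=c(\log n/n)^{1-2/\alpha}$ with any $c>0$, and let $b_n\ge a_n$ satisfy $\log(1/b_n)/\log\log n\to\infty$. For each $\epsilon>0$ there is a constant $C_*$ such that, with probability 1 for all large $n$,*
$$M_n^*(t)\le(1+\epsilon)\Lambda+C_*\qquad\text{for all }a_n\le a\le b\le b_n\text{ and }0\le t<1.$$
*In particular, with probability 1,*
$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_n}\ \sup_{x\in\mathbb R^d}\frac{|T_n(x,h)|}{(2\log(1/h))^{1/2}}\le1,\tag{4.1}$$
$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_n}\int\exp\big(\theta\,T_n(x,h)^2\big)\,\nu(dx)<\infty\qquad\text{for every }\theta<\tfrac12.\tag{4.2}$$

*Proof.* In this range $\Lambda^2=O(\log n)$, so (3.5) holds for large $n$. Also
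$$R/\Lambda\le(\Lambda^2/n)^{1/2-1/\alpha}a^{-1/2}=O(1).$$
The first assertion follows from Proposition 1(i) with a smaller $\epsilon$. Now take $a=b=h$. The value $t=0$ gives (4.1). For (4.2), integrate $\exp(\theta M_n^*(t)^2)$ over $0<t<1$, using $\Lambda^2\le2\log(e/t)$ and an $\epsilon$ with $2\theta(1+\epsilon)^2<1$. ∎

The tail condition of Schulman and Ruppert gives $E|Z|^\alpha<\infty$ for some $\alpha$ with $\gamma<1-2/\alpha$. Their bandwidth interval then eventually lies in a range allowed by Corollary 1. Their Proposition 1 therefore follows from (4.1), with a constant $w$ and the remarks after (A3).

For the rest of the paper take $a=n^{-\gamma}$ and $b=n^{-\gamma'}$, where $0<\gamma'<\gamma<1$. Write $\|M_n\|_p$ for the norm in $L^p(\nu)$, and $\|\Lambda\|_p$ and $\|R\|_p$ for the norms in $L^p(0,1)$ as functions of $t$. Put

$$\alpha_p=\frac2{1-\gamma(1-2/p)},\qquad2\le p\le\infty.$$

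This exponent increases from 2 at $p=2$ to the exponent $2/(1-\gamma)$ of Schulman and Ruppert at $p=\infty$.

**Corollary 2.** *Suppose that the standardization is exact. Each of the following holds with probability 1.*

*(a) For fixed $0<t<1$, $M_n^*(t)\sim(2\log\log n)^{1/2}$.*

*(b) If $E|Z|^\alpha<\infty$, $\zeta>0$ and $\zeta\wedge\gamma<(1-\gamma)(\alpha/2-1)$, then $M_n^*(n^{-\zeta})\sim(2(\zeta\wedge\gamma)\log n)^{1/2}$.*

*(c) Let $1\le p<\infty$. If $p\ge2$, suppose that $E|Z|^\alpha<\infty$ for some $\alpha>\alpha_p$. Then $\|M_n\|_p\sim(2\log\log n)^{1/2}$.*

*(d) If $E|Z|^\alpha<\infty$ for some $\alpha>\alpha_\infty$, then*
$$\sup_{1\le p\le\infty}\left|\frac{\|M_n\|_p}{\|\Lambda\|_p}-1\right|\to0.$$
*Moreover $\|\Lambda\|_p$ has exact order $(\log\log n+p\wedge\log n)^{1/2}$, uniformly in $p$.*

*Proof.* Here $\Lambda^2=2\log\log n+2\log[1/(t\vee a)]+O(1)$, and (3.5) holds for all $t$ when $n$ is large. For (a) take $\alpha=2$, so that $R\le t^{-1/2}\Lambda$, and let $\epsilon\to0$. For (b), at $t=n^{-\zeta}$ we have
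$$R=n^{[\zeta\wedge\gamma-(1-\gamma)(\alpha/2-1)]/\alpha+o(1)},\tag{4.3}$$
which tends to zero.

Since $\Lambda$ is non-increasing in $t$, its $L^p$ norm over $(0,1-\epsilon)$ is at least $(1-\epsilon)\|\Lambda\|_p$. Proposition 1 thus gives, for large $n$ and all $p$ at once,
$$(1-\epsilon)^2\|\Lambda\|_p-C_*\le\|M_n\|_p\le(1+\epsilon)\|\Lambda\|_p+C_*+\epsilon\|R\|_p.$$
We have $\|\Lambda\|_p\ge\|\Lambda\|_1\to\infty$, and $\|\Lambda\|_p\sim(2\log\log n)^{1/2}$ for fixed $p<\infty$. It therefore suffices to show that $\|R\|_p=O(\|\Lambda\|_p)$.

For $p<2$ take $\alpha=2$; the bound follows from $R\le t^{-1/2}\Lambda$. For $2\le p<\infty$ and $\alpha>\alpha_p$,
$$\begin{aligned}
\|R\|_p&=O\big((\log n)^2(na)^{1/\alpha-1/2}(1+a^{1/p-1/\alpha})\big)\\
&=O\big((\log n)^2\big[n^{(1-\gamma)(1/\alpha-1/2)}+n^{1/\alpha-1/\alpha_p}\big]\big)\to0.
\end{aligned}$$
For $\alpha>\alpha_\infty$ the same calculation gives $\|R\|_\infty\to0$, which covers all $p$ at once.

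Finally, let $y=p\wedge\log(1/a)$. The $L^p(0,1)$ norm of $(\log[1/(t\vee a)])^{1/2}$ is at most $Cy^{1/2}$, by the moments of the exponential distribution. It is at least $y^{1/2}/e$, by restriction to $t\le e^{-y}$. This gives the order of $\|\Lambda\|_p$. ∎

The last result shows that the heavy-tail term has the right powers. Part (a) applies to every distribution satisfying (A2). Part (b) exhibits the change from Gaussian to polynomial behavior as the fraction $t$ decreases.

**Proposition 2.**

*(a) Let $2<p\le\infty$, and let the density of $\nu$ be bounded away from zero on a neighborhood of a compact set $\mathcal X$. If $\|M_n\|_p=O(n^\epsilon)$ almost surely for every $\epsilon>0$, then $E|Z|^\alpha1\{X\in\mathcal X\}<\infty$ for every $0<\alpha<\alpha_p$.*

*(b) Let $d=1$, and let both $\nu$ and the law of $X$ be uniform on $[0,1]$. Let $Z$ be symmetric and independent of $X$, with $P(|Z|>z)=z^{-\beta}$ for $z\ge1$, where $\beta>2$. Take $w\equiv EZ^2$, and put $\zeta_0=(1-\gamma)(\beta/2-1)$. Then for $\zeta>0$, with probability 1,*
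$$M_n^*(n^{-\zeta})=\begin{cases}(1+o(1))\,(2(\zeta\wedge\gamma)\log n)^{1/2},&\zeta\wedge\gamma<\zeta_0,\\[2pt] n^{(\zeta\wedge\gamma-\zeta_0)/\beta+o(1)},&\zeta\wedge\gamma>\zeta_0.\end{cases}$$

*Proof.* (a) For large $n$, the bandwidth $h=2n^{-\gamma}$ belongs to the intervals for both sample sizes $n-1$ and $n$. We have
$$\phi_{x,h}(\xi_n)=n^{1/2}T_n(x,h)-(n-1)^{1/2}T_{n-1}(x,h)+E\phi_{x,h}.$$
As a function of $x$, the right side has $L^p(\nu)$ norm $O(n^{1/2+\epsilon})$. If $X_n\in\mathcal X$, the left side has norm at least $c|Z_n|h^{1/p-1/2}$. Hence
$$|Z_n|1\{X_n\in\mathcal X\}=O(n^{1/\alpha_p+\epsilon})\quad\text{a.s.}$$
By the second Borel–Cantelli lemma, $\sum_nP(|Z|1\{X\in\mathcal X\}>n^{1/\alpha_p+2\epsilon})<\infty$. So the moment of order $(1/\alpha_p+2\epsilon)^{-1}$ is finite for every $\epsilon>0$.

(b) Let $\alpha\uparrow\beta$. Corollary 2(b) gives the first case, and Proposition 1(i) with (4.3) gives the upper bound in the second.

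For the lower bound, fix $\zeta'$ with $\zeta_0<\zeta'<\zeta\wedge\gamma$, and put $\lambda=n^{(\zeta'-\zeta_0)/\beta}$. Given $N(n)$, the variable $n^{-1/2}S_n(\phi_{x,a})$ is a sum of independent symmetric terms. For $x\in[1/4,3/4]$ and large $n$, the number of terms that exceed $\lambda$ in absolute value is a Poisson variable with mean at least
$$c\,na\,\big(\lambda(na)^{1/2}\big)^{-\beta}=c\,n^{-\zeta'}.$$
By Lévy's inequality, the sum exceeds $\lambda$ in absolute value with at least half the probability that some term does. Thus $P\{n^{-1/2}|S_n(\phi_{x,a})|>\lambda\}\ge cn^{-\zeta'}$.

Lemma 2 at scale $a$, transferred to the sample of size $n$, shows that
$$\nu\{x:|T_n(x,a)|>\lambda\}\ge cn^{-\zeta'}$$
outside an event of probability at most $e\sqrt n\exp(-cn^{\gamma-\zeta'})$. These probabilities are summable, and $cn^{-\zeta'}>n^{-\zeta}$ for large $n$. Therefore $M_n^*(n^{-\zeta})\ge\lambda$ for all large $n$, almost surely. Let $\zeta'\uparrow\zeta\wedge\gamma$. ∎
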